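\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sgn}{\mathrm{sign}}

\begin{document}

\begin{center}
{\Large\bf Detection of rough signals in regression with an unknown noise level: minimax rates depend on the tails of the errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.} We test whether a regression function on $[0,1]^d$ vanishes, under a random design whose density is bounded above and below. The errors have a smooth symmetric law, known up to a scale factor. The standardized signal lies in a ball of the Besov space $B^s_{p,\infty}$, $2\le p<\infty$, and its size is measured by a truncated $\mathbb L^2$ norm. For Gaussian errors the squared minimax rate is $n^{-4s/(4s+d)}$. We show that other regular errors lead to new rates when $sp<d/2$. For logistic errors, and for a large class of light-tailed self-decomposable laws, the squared rate is $n^{-2sp/(2sp+d)}$. For all Student laws and all non-Gaussian symmetric stable laws, we determine the minimax exponent. It has four regimes, and heavier tails can only improve it. For Cauchy errors and Sobolev balls with $s<d/4$, the squared rate is $n^{-(4s+d)/(4s+3d)}$. Our bounds match up to constants, except for a factor $\ln n$ at two critical values of the tail index. An aggregated kernel test of non-asymptotic level $\alpha$ attains these rates up to a factor $\ln n$, without knowledge of $s$ or $p$.

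\section{Introduction}

Two independent samples $(X_i,Y_i)_{1\le i\le n}$ and $(X_i',Y_i')_{1\le i\le n}$ are drawn from the regression model
\begin{equation}\label{model}
Y=f(X)+\sigma\epsilon .
\end{equation}
The variable $X$ has an unknown density $\nu$ on $[0,1]^d$ with $\nu_-\le\nu\le\nu_+$, where $0<\nu_-\le1\le\nu_+$. The error $\epsilon$ is independent of $X$ and has a known even density $q$. The noise level $\sigma>0$ is unknown. The problem is to test
\[
(H_0):\ f=0\qquad\text{against}\qquad (H_1):\ f\ne0 .
\]

For signals of smoothness $s$ in Gaussian white noise, the squared minimax separation rate is $n^{-4s/(4s+d)}$ (Ingster, 1993; Spokoiny, 1996). It is the same over all Besov balls with $p\ge2$ (Lepski and Spokoiny, 1999). Regression versions are due to Guerre and Lavergne (2002), Baraud, Huet and Laurent (2003) and Ingster and Sapatinas (2009). When $s<d/4$, the noise level becomes important. If it is known, the sum of squares of the responses detects at the faster rate $n^{-1/2}$ (Baraud, 2002). If it is not, a signal with Gaussian values can pass for additional Gaussian noise. Shen, Gao, Witten and Han (2020) base their lower bound for variance estimation on this fact; see Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) for recent work on that problem.

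For Gaussian errors and $d=1$, Bui (2019) estimates $\sigma$ on a second sample and aggregates kernel tests in the manner of Fromont, Laurent and Reynaud-Bouret (2013). The resulting tests have level $\alpha$ for every $n$, and the rate obtained over Besov bodies is $n^{-4s/(4s+1)}$ up to an iterated logarithm. The critical values only require the error law to be known up to scale. This raises the question of the best rate for other error laws. For smooth signals, a regular error law acts only through its Fisher information (Grama and Nussbaum, 2002), so the Gaussian exponent might be expected in general.

We prove that this is false for rough signals, and we find the correct exponents. For signals in a ball of $B^s_{p,\infty}$ with $p\ge2$ and $sp<d/2$, and for the truncated norm defined in (\ref{norm}), Theorems \ref{light} and \ref{heavy} give in particular the following squared rates.
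\[
\begin{array}{l|l}
\text{errors}&\text{squared minimax rate}\\ \hline
\text{Gaussian}& n^{-4s/(4s+d)}\\
\text{logistic, or Student with more than $p$ degrees of freedom}& n^{-2sp/(2sp+d)}\\
\text{Cauchy, with } p=2& n^{-(4s+d)/(4s+3d)}
\end{array}
\]
All these laws have finite Fisher information, and all give the rate $n^{-1/2}$ when $\sigma$ is known. Theorem \ref{heavy} gives the exponent for every Student or symmetric stable law, in every dimension. To our knowledge, these are the first minimax detection rates in this model that depend on the tail index of a regular error law.

The reason is the following. In order to pass for a larger noise level, a signal must take values with a distribution dictated by $q$. Unless $q$ is Gaussian, this distribution consists partly of rare and high excursions. The Besov constraint forces high excursions to be wide, and wide excursions contain pairs of design points. Our tests look for such pairs. One auxiliary statistic uses a moment condition which exists only for non-Gaussian errors. This idea appears, for the estimation of treatment effects, in Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). Our lower bounds gradually replace noise by signal along an Ornstein--Uhlenbeck process whose jumps are shared by neighbouring design points.

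Section \ref{single} defines the single tests. The minimax rates are stated in Section \ref{rates}, and the aggregated tests which attain them in Section \ref{agg}. All proofs are in the Appendix. The letters $c,C$ denote positive constants which may depend on $q,d,s,p,R,\nu_\pm,\alpha,\beta$, but not on $n,f,\sigma,\nu$. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$.

\section{Single tests based on transformed responses.}\label{single}

\subsection{Construction of the tests.}

The following assumption is in force throughout.

\begin{assumption}\label{A}
The density $q$ is even, positive and of class $C^2$, and for some $z_0\in(0,1]$,
\[
\sup_{|z|\le z_0}\int\left(\frac{q(y-z)^4}{q(y)^3}+\frac{q'(y-z)^2+q''(y-z)^2}{q(y)}\right)dy<\infty .
\]
\end{assumption}

It implies that $q'$ and $q''$ are integrable, hence that $q$ and $q'$ are bounded. The integral condition holds for the Gaussian law, and whenever $|q'|+|q''|\le Cq$, as for the logistic law.

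We say that the errors are \emph{Student or stable with index $\kappa$} if $q(y)\propto(1+y^2)^{-(\kappa+1)/2}$ with $\kappa>0$, or if their characteristic function is $\hat q(t)=e^{-|t|^\kappa}$ with $0<\kappa<2$. These laws are Gaussian scale mixtures, and they satisfy
\begin{equation}\label{tails}
c\le (1+|y|)^{1+\kappa}q(y),\qquad |q^{(j)}(y)|\le C(1+|y|)^{-1-\kappa-j}\quad(j=0,1,2),
\end{equation}
as well as $q'<0$ on $(0,\infty)$; see Zolotarev (1986) for the stable case. In particular they satisfy Assumption \ref{A}.

Let $y_0$ be the median of $|\epsilon|$, and let $y_0\hat\sigma$ be the $\lceil n/2\rceil$-th smallest of the $|Y_i'|$. We set $g=f/\sigma$ and $\tau=\hat\sigma/\sigma$. Let $\mathcal I_J$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-J}$, and let
\[
K_J(x,x')=2^{Jd}\sum_{I\in\mathcal I_J}\1_I(x)\1_I(x')
\]
be the Haar projection kernel. For a bounded function $\psi$, our statistic is
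\[
T_{J,\psi}=\frac1{n(n-1)}\sum_{i\ne j}K_J(X_i,X_j)\,\eta_i\eta_j,\qquad \eta_i=\psi(Y_i/\hat\sigma)-\E\psi(\epsilon).
\]
We use three kinds of functions $\psi$, each with a number $\pi_\psi$ which controls its variance.

\medskip
\textit{Example 1.} The function $\psi=\sgn$, with $\pi_\psi=1$.

\medskip
\textit{Example 2.} For non-Gaussian errors, a fixed even function $\psi_*\in C_c^\infty(\R)$ such that
\[
\E[\epsilon\,\psi_*'(\epsilon)]=0,\qquad \E[\psi_*''(\epsilon)]=2,
\]
with $\pi_\psi=1$. Such a function exists. Both linear forms vanish on odd test functions, so otherwise the second would be a multiple $\lambda$ of the first. This means $q''=-\lambda(yq)'$. Since $q'(0)=0$, we would get $q'=-\lambda yq$, and $q$ would be Gaussian.

\medskip
\textit{Example 3.} For Student or stable errors and $A\ge1$, the function $\psi_A(y)=\1\{|y|>A\}$, with $\pi_\psi=\PP(|\epsilon|>A)$, which is of order $A^{-\kappa}$.

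\medskip
Under $(H_0)$, the law of $T_{J,\psi}$ given $X_1,\dots,X_n$ does not involve $\sigma$ or $\nu$, and it can be simulated. Let $t^{(X)}_{J,\psi,1-\alpha}$ be its $(1-\alpha)$ quantile, and put
\[
\Phi_{J,\psi,\alpha}=\1\big\{T_{J,\psi}>t^{(X)}_{J,\psi,1-\alpha}\big\}.
\]

\subsection{Level and power.}

By construction, $\Phi_{J,\psi,\alpha}$ has level $\alpha$ for every $n\ge2$. To describe its power, we treat $\tau$ as fixed and define
\[
G_\tau(x)=\E\psi\Big(\frac{g(x)+\epsilon}{\tau}\Big)-\E\psi(\epsilon),\qquad m_I=\frac1{|I|}\int_IG_\tau\nu,
\]
\[
S_{J,\psi}(\tau)=\sum_{I\in\mathcal I_J}|I|\,m_I^2,\qquad v_{J,\psi}=\pi_\psi\frac{2^{Jd/2}}n+\frac{2^{Jd}}{n^2}.
\]
Here $|\cdot|$ applied to a set is the Lebesgue measure.

\begin{proposition}\label{power}
Let $\psi$ be as in Examples 1--3. There is a constant $C$, independent of $J$, $A$ and $\alpha$, such that $\PP_f(\Phi_{J,\psi,\alpha}=0)\le\beta$ whenever
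\[
\PP_f\big(S_{J,\psi}(\tau)\ge C\alpha^{-1/2}v_{J,\psi}\big)\ge1-\beta/2 .
\]
\end{proposition}

\textit{Comments.} The first term of $v_{J,\psi}$ is the order of the standard deviation of $T_{J,\psi}$ under $(H_0)$. The second expresses that some cube carrying signal must contain two observations. For $J=0$ the test uses the responses only.

\section{Minimax rates for two families of errors.}\label{rates}

Let $s>0$, $2\le p<\infty$, $R>0$ and $r=\lfloor s\rfloor+1$. The Besov ball $\mathcal B^s_p(R)$ consists of the restrictions to $[0,1]^d$ of the functions $g\in\mathbb L^p(\R^d)$ such that
\[
\|g\|_p+\sup_{t\ne0}|t|^{-s}\|\Delta_t^rg\|_p\le R,
\]
where $\Delta^r_t$ is the difference of order $r$ and step $t$. These functions may be unbounded, and a high spike which is never sampled may have a large $\mathbb L^2$ norm. We therefore measure signals by
\begin{equation}\label{norm}
\|g\|_*^2=\int_{[0,1]^d}\min(g^2,1).
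\end{equation}
Up to constants, $\|f/\sigma\|_*$ is the Hellinger distance between the laws of one observation under $(f,\sigma)$ and $(0,\sigma)$. On uniformly bounded classes it is equivalent to the $\mathbb L^2$ norm.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax rate $\rho_n$ is the infimum of the numbers $\rho$ for which some test has, for all $\sigma$ and $\nu$, level $\alpha$ and power at least $1-\beta$ against
\[
\big\{f:\ f/\sigma\in\mathcal B^s_p(R),\ \|f/\sigma\|_*\ge\rho\big\}.
\]
We put
\[
\theta=sp/d .
\]

\subsection{Errors with light tails.}

The law of $\epsilon$ is \emph{self-decomposable} if, for every $a\in(0,1)$, it is the law of $a\epsilon+Z_a$ for some $Z_a$ independent of $\epsilon$. A symmetric self-decomposable law is infinitely divisible, with L\'evy measure $\Pi((|x|,\infty))\,dx/|x|$ for some symmetric L\'evy measure $\Pi$ (Sato, 1999, Sections 15 and 17). Consequently, for some $\omega\ge0$,
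\begin{equation}\label{bdlp}
\frac{t\hat q'(t)}{\hat q(t)}=-\frac{\omega t^2}2+\int(\cos tz-1)\,\Pi(dz),\qquad t\ne0 .
\end{equation}
When $sp\ge1$ we shall use the additional condition
\begin{equation}\label{mono}
\Pi(dz)=\frac{\ell(|z|)}{2|z|}\,dz\quad\text{with $\ell$ nonincreasing on $(0,\infty)$.}
\end{equation}

\begin{thm}\label{light}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(i)] If $\epsilon$ is not Gaussian and $\theta<1/2$, then $\rho_n^2\le Cn^{-2sp/(2sp+d)}$. Suppose in addition that $\epsilon$ is self-decomposable, that $\E|\epsilon|^{2p+3}<\infty$, and that either $sp<1$ or (\ref{mono}) holds. Then
\[
\rho_n^2\asymp n^{-2sp/(2sp+d)} .
\]
\item[(ii)] If $\epsilon$ is not Gaussian and $\theta\ge1/2$, then $\rho_n^2\asymp\min\big(n^{-4s/(4s+d)},n^{-1/2}\big)$.
\item[(iii)] If $\epsilon$ is Gaussian, then $\rho_n^2\asymp n^{-4s/(4s+d)}$.
\end{enumerate}
\end{thm}

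\textit{Comments.}
\begin{enumerate}
\item The new exponent is in (i). The rates in (ii) and (iii) are the familiar ones, and we include them to complete the picture.
\item For $d\le2$, the inequality $\theta<1/2$ implies $sp<1$, so (\ref{mono}) is not needed. The logistic law has $\Pi(dz)=dz/(4\sinh^2(z/2))$, so it is covered in every dimension. We do not determine the rate when $1\le sp<d/2$ and (\ref{mono}) fails.
\end{enumerate}

\subsection{Student and stable errors.}

Let $\mu=p/\kappa$. For $\theta<1/2$, define
\begin{equation}\label{gamma}
\gamma=\begin{cases}
\dfrac{2\theta}{2\theta+1}&\text{if }\mu\le1,\\[3mm]
\dfrac{2\theta}{2\theta+2-\mu}&\text{if }1\le\mu\le\min(1+\theta,\,2-4\theta),\\[3mm]
\dfrac{\theta+\mu-1}{2\mu-1-\theta}&\text{if }1+\theta\le\mu\le2-4\theta,\\[3mm]
\dfrac{2\theta+\mu-1}{2\theta+2\mu-1}&\text{if }\mu\ge\max(1,\,2-4\theta).
\end{cases}
\end{equation}
We have $0<\gamma<1/2$, and $\gamma$ is continuous and nondecreasing in $\mu$.

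\begin{thm}\label{heavy}
Let the errors be Student or stable with index $\kappa$, and let $\theta<1/2$. If $\mu\notin\{1,1+\theta\}$, then
\[
\rho_n^2\asymp n^{-\gamma}.
\]
If $\mu\in\{1,1+\theta\}$, then $cn^{-\gamma}/\ln n\le\rho_n^2\le Cn^{-\gamma}$ for large $n$.
\end{thm}

Together with Theorem \ref{light}(ii), this gives the minimax exponent for these laws for all $s>0$, $2\le p<\infty$ and $d\ge1$. The proofs use (\ref{gamma}) through the convex piecewise linear function
\begin{equation}\label{F}
F(y)=(1+\theta)\gamma+\theta\max(\gamma,y)-(\mu-1)y-2\theta,\qquad 0\le y\le1-2\gamma .
\end{equation}
Its slopes are $1-\mu$ for $y<\gamma$ and $1+\theta-\mu$ for $y>\gamma$. We have $\gamma\le1/3$ in the second and third cases of (\ref{gamma}), and $\gamma\ge1/3$ in the fourth. Hence, in the four cases respectively, $F$ is minimal at $y_*=0$, $\gamma$, $1-2\gamma$ and $1-2\gamma$. Substitution gives
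\begin{equation}\label{Fmin}
F\ge F(y_*)=0 .
\end{equation}

\textit{Comments.}
\begin{enumerate}
\item A signal with $\|g\|_*^2=\delta$ inflates the median of $|Y|$ by a relative amount of order $\delta$. To remain hidden, it must inflate the tails in the same proportion. It must therefore exceed $A$ on a set of measure at least of order $\delta A^{-\kappa}$, for all $A$ up to the order $(n\delta^2)^{1/\kappa}$. The height at which these excursions are easiest to detect is $A=n^{y_*/\kappa}$.
\item Suppose that $\sigma$ is known and that $\epsilon$ is self-decomposable. Then $\hat q>0$, so
\[
\E e^{-\epsilon^2/2}-\E e^{-(\epsilon+z)^2/2}=\int(1-\cos tz)\,\hat q(t)\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\ge c\min(z^2,1).
\]
Thus an empirical mean detects every signal with $\|g\|_*^2\ge Cn^{-1/2}$, and Lemma \ref{classical} shows that this is optimal for $s\le d/4$. For logistic, Student and stable errors, ignorance of $\sigma$ therefore costs a power of $n$ exactly when $sp<d/2$.
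\item Our priors have bounded $B^s_{p,p}$ norm, so both theorems hold for balls of that space, and in particular for Sobolev balls when $p=2$. The priors for Theorems \ref{light}(i) and \ref{heavy} are not uniformly bounded. We make no claim about these two lower bounds under an additional sup-norm constraint.
\end{enumerate}

\section{Aggregated tests.}\label{agg}

For a finite collection $\mathcal M$ of pairs $(J,\psi)$, let
\[
\Phi_{\mathcal M,\alpha}=\max_{(J,\psi)\in\mathcal M}\Phi_{J,\psi,\alpha/\#\mathcal M}.
\]
This test has level $\alpha$ for every $n\ge2$. Let $r_n$ be the power of $n$ which bounds $\rho_n^2$ from above in any one of the statements of Theorems \ref{light} and \ref{heavy}. The next result contains all these upper bounds.

\begin{thm}\label{upper}
Under the assumptions of the corresponding upper bound, there is a collection $\mathcal M_n^*$ of at most three pairs with the following property. For $n$ large, let $\mathcal M\supset\mathcal M^*_n$ satisfy $\#\mathcal M\le(\ln n)^3$. Then $\PP_f(\Phi_{\mathcal M,\alpha}=0)\le\beta$ whenever $f/\sigma\in\mathcal B^s_p(R)$ and
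\[
\|f/\sigma\|_*^2\ge C\sqrt{\#\mathcal M}\;r_n .
\]
\end{thm}

Let $\mathcal M_n$ consist of all pairs $(J,\psi)$ with $2^{Jd}\le n^2$ and $\psi$ taken from those of Examples 1--3 which apply to $q$. In Example 3, we let $A$ range over the powers of two with $1\le A^\kappa\le n$. This collection does not depend on $s$, $p$ or $R$.

\begin{corollary}\label{adapt}
Under the same assumptions and for $n$ large, $\PP_f(\Phi_{\mathcal M_n,\alpha}=0)\le\beta$ whenever $f/\sigma\in\mathcal B^s_p(R)$ and $\|f/\sigma\|_*^2\ge Cr_n\ln n$.
\end{corollary}

\textit{Comments.} We do not claim that the factor $\ln n$ is optimal.

\appendix

\section{Proof of Proposition \ref{power}.}

In this appendix and the next, $Z=g(X)$ and $\delta=\E\min(Z^2,1)$. Thus $\nu_-\|g\|_*^2\le\delta\le\nu_+\|g\|_*^2$.

\begin{lemma}\label{scale}
There is a random variable $D_n\ge0$ with $\PP(D_n>t)\le Ce^{-cnt^2}$ for all $t>0$, such that
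\[
\min(|\tau-1|,1/2)\le C(\delta+D_n).
\]
For Student or stable errors we also have $(\tau-1)_+\ge c\delta-CD_n$.
\end{lemma}

\begin{proof}
Let $H_z(t)=\PP(|z+\epsilon|\le t)$ and $H=\E H_Z$. Let $D_n$ be $1/n$ plus the uniform distance between $H$ and the empirical distribution function of the $|Y'_i|/\sigma$. The tail bound follows from the Dvoretzky--Kiefer--Wolfowitz inequality, and $|H(\tau y_0)-1/2|\le D_n$.

The function $z\mapsto H_z(t)$ is even, and its second derivative is bounded by $2\|q'\|_\infty$. Hence $|H-H_0|\le C\delta$. The first claim follows, since $H_0$ is increasing, $H_0(y_0)=1/2$ and $H_0'\ge c$ on $[y_0/2,3y_0/2]$.

If $q'<0$ on $(0,\infty)$, then $\partial_zH_z(y_0)=q(y_0+z)-q(y_0-z)$ is negative for $z>0$, and equivalent to $2q'(y_0)z$ at zero. So $H(y_0)\le1/2-c\delta$, and
\[
1/2-D_n\le H(\tau y_0)\le1/2-c\delta+C(\tau-1)_+ .\qedhere
\]
\end{proof}

Write $T,S,v$ for $T_{J,\psi},S_{J,\psi}(\tau),v_{J,\psi}$, and condition on the second sample. Then $T$ is a $U$-statistic with mean $S$. Let $V(x)=\E[\eta_1^2\mid X_1=x]$. We have $V\le C$ in Examples 1 and 2, and $V\le G_\tau+2\pi_\psi$ in Example 3. In all cases, the average $V_I$ of $V\nu$ over $I$ is at most $C\pi_\psi+|m_I|$. Since $|m_I|\le2^{Jd/2}S^{1/2}$, Hoeffding's variance formula gives
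\begin{equation}\label{var}
\mathrm{Var}(T\mid\tau)\le\frac4n\sum_I|I|V_Im_I^2+\frac{2\cdot2^{Jd}}{n(n-1)}\sum_I|I|V_I^2
\le C\big(Sv+S^{3/2}v^{1/2}+v^2\big).
\end{equation}

Under $(H_0)$, the function $G_\tau$ is a bounded constant, and $|G_\tau|\le C\pi_\psi|\tau-1|$ when $|\tau-1|\le1/2$. In Example 3 this follows from (\ref{tails}). Lemma \ref{scale} with $\delta=0$ gives
\[
\E_0S^2\le C\pi_\psi^4n^{-2}+Ce^{-cn}\le Cv^2 .
\]
By (\ref{var}), $\E_0T^2\le Cv^2$. The critical value is at most $(\E_0[T^2\mid X_1,\dots,X_n]/\alpha)^{1/2}$. By Markov's inequality, it is at most $C\alpha^{-1/2}v$ outside an event of probability $\beta/4$. This event depends on the design only, so its probability is the same under the alternative.

Under the alternative, (\ref{var}) gives $\PP(T\le S/2\mid\tau)\le C(v/S)^{1/2}$ when $S\ge v$. If $S\ge C'\alpha^{-1/2}v$ with $C'$ large, this probability is at most $\beta/4$, and $S/2$ exceeds the above bound on the critical value. The three exceptional probabilities add up to at most $\beta$. \qed

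\section{Proof of Theorem \ref{upper} and Corollary \ref{adapt}.}

The first lemma shows that high excursions are visible at a coarse resolution. Its use of histograms for arbitrary smoothness follows Ingster (1993) and Arias-Castro, Pelletier and Saligrama (2018).

\begin{lemma}\label{resol}
There are constants $j_0$ and $A_0$ such that the following holds for $g\in\mathcal B^s_p(R)$, $j\ge0$, $h=2^{-j}$ and $J=j+j_0$.
\begin{enumerate}
\item[(a)] $S_{J,\sgn}\ge c\delta-Ch^{2s}$.
\item[(b)] $S_{J,\sgn}\ge c_a\PP(|Z|>a)-C_ah^{sp}$ for each $a\in(0,1]$.
\item[(c)] For Student or stable errors, $A\ge A_0$ and $\tau\le2$,
\[
S_{J,\psi_A}(\tau)\ge c\,\PP(|Z|>16A)-Ch^{sp}A^{-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Whitney's inequality (see DeVore and Popov, 1988), there are polynomials $P_I$, $I\in\mathcal I_j$, of degree bounded in terms of $r$ and $d$, such that
\begin{equation}\label{whit}
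\sum_{I\in\mathcal I_j}|I|e_I^p\le Ch^{sp},\qquad e_I^p=\frac1{|I|}\int_I|g-P_I|^p .
\end{equation}
Let $a_I=\sup_I|P_I|$. By equivalence of norms on polynomials, $|\nabla P_I|\le Ca_I/h$ on $I$. For $j_0$ large enough, each $I$ therefore contains a cube $I'\in\mathcal I_J$ on which $P_I$ does not change sign and $|P_I|\ge a_I/2$. Moreover, Markov's inequality gives, for $t>0$,
\begin{equation}\label{markov}
|\{|g|>2t\}|\le\sum_{a_I>t}|I|+Ch^{sp}t^{-p},\qquad\sum_{e_I>t}|I|\le Ch^{sp}t^{-p}.
\end{equation}

For $\psi=\sgn$, we have $G_\tau=\vartheta\circ g$ with $\vartheta(z)=2\int_0^zq$. The function $\vartheta$ is odd, increasing and Lipschitz, and $\vartheta(z)\ge c\min(z,1)$ for $z\ge0$. Replacing $g$ by $P_I$ gives $|m_{I'}|\ge c\min(a_I,1)-Ce_I$, so
\begin{equation}\label{Ssign}
S_{J,\sgn}\ge c\sum_{I\in\mathcal I_j}|I|\big(\min(a_I,1)-Ce_I\big)_+^2 .
\end{equation}
Now $\|g\|_*^2\le2\sum|I|(\min(a_I,1)^2+e_I^2)$. Also $\sum|I|e_I^2\le Ch^{2s}$, by (\ref{whit}) and Jensen's inequality. Since $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, we obtain (a). For (b), keep in (\ref{Ssign}) the cubes with $a_I>a/2$ and $Ce_I\le a/4$, and use (\ref{markov}).

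For (c), consider a cube with $a_I>8A$ and $e_I^p\le2^{-j_0d-1}A^p$. On at least half of $I'$ we have $|g-P_I|\le A$, hence $|g|\ge3A$. At such a point, $\PP(|g(x)+\epsilon|>\tau A)\ge1/2$ by symmetry. Therefore $m_{I'}\ge\nu_-/4-\nu_+\pi_\psi\ge\nu_-/8$ if $A_0$ is large. We conclude by (\ref{markov}).
\end{proof}

The second lemma shows that a signal without enough high excursions is detected from the responses alone. Note that $S_{0,\psi}(\tau)=(\int G_\tau\nu)^2$.

\begin{lemma}\label{marg}
(a) For non-Gaussian errors and $\psi=\psi_*$, there is $a\in(0,1/2]$ such that, if $|\tau-1|\le a$,
\[
\int G_\tau\nu\ge\delta/2-C\,\PP(|Z|>a)-C(\tau-1)^2 .
\]
(b) For Student or stable errors and $c_1>0$, there is a power of two $M$ such that, if $A\ge1$, $\psi=\psi_{MA}$ and $1+c_1\delta\le\tau\le2$,
\[
\int G_\tau\nu\le\PP(|Z|>16A)-c\,\delta A^{-\kappa}.
\]
\end{lemma}

\begin{proof}
(a) The function $\Psi(z,\tau)=\E\psi_*((z+\epsilon)/\tau)$ is smooth, bounded and even in $z$. It satisfies $\partial_\tau\Psi(0,1)=0$ and $\partial_z^2\Psi(0,1)=2$. For $a$ small, $|z|\le a$ and $|\tau-1|\le a$, Taylor's formula gives
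\[
\Psi(z,\tau)-\Psi(0,\tau)\ge z^2/2,\qquad|\Psi(0,\tau)-\Psi(0,1)|\le C(\tau-1)^2 .
\]
It remains to use $\E[Z^2\1\{|Z|\le a\}]\ge\delta-\PP(|Z|>a)$.

(b) Let $M\ge32$ and $t=\tau MA$. By (\ref{tails}),
\[
\PP(|\epsilon|>MA)-\PP(|\epsilon|>t)\ge cc_1\delta(MA)^{-\kappa}.
\]
For $|z|\le16A\le t/2$, evenness in $z$ and the bound on $q'$ give
\[
|\PP(|z+\epsilon|>t)-\PP(|\epsilon|>t)|\le Cz^2t^{-2-\kappa}\le CM^{-2}(MA)^{-\kappa}\min(z^2,1).
\]
The constants in these two displays do not depend on $M$. We integrate with respect to the law of $Z$ and take $M$ large.
\end{proof}

We now prove the theorem. Put $L=\sqrt{\#\mathcal M}$, and assume $\delta\ge C_0Lr_n$ with $C_0$ large. By Proposition \ref{power}, it suffices to find a pair in $\mathcal M_n^*$, possibly depending on $g$ and $\nu$, for which $S_{J,\psi}(\tau)\ge CLv_{J,\psi}$ with probability $1-\beta/2$. Whenever we choose $h$ below, we round it to a power of two and let $J$ be given by Lemma \ref{resol}.

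\medskip
\textit{The classical rate.} Take $\psi=\sgn$ and $h\asymp n^{-2/(4s+d)}$, so that $v_{J,\psi}\le Ch^{2s}$. By Lemma \ref{resol}(a), this pair succeeds if $\delta\ge CLn^{-4s/(4s+d)}$. We always include it in $\mathcal M_n^*$.

For the other rates we may thus assume that $n$ is large and that $C_0Ln^{-1/2}\le\delta\le\delta_0$, where $\delta_0$ is a small constant. By Lemma \ref{scale}, with probability $1-\beta/2$ we then have $|\tau-1|\le C\delta$, and also $\tau\ge1+c_1\delta$ for Student or stable errors. We work on this event.

\medskip
\textit{Non-Gaussian errors.} Add the pair $(0,\psi_*)$, and the pair $(J,\sgn)$ with $h\asymp n^{-2/(2sp+d)}$. For the latter, $v_{J,\sgn}\le Ch^{sp}$. By Lemma \ref{marg}(a), there is $c_2>0$ such that $\PP(|Z|>a)\le c_2\delta$ implies
\[
S_{0,\psi_*}(\tau)\ge\delta^2/16\ge C_0^2L^2/(16n).
\]
In that case $(0,\psi_*)$ succeeds. Otherwise, by Lemma \ref{resol}(b), the pair $(J,\sgn)$ succeeds as soon as $\delta\ge CLh^{sp}$. We obtain the rate $\max(n^{-1/2},n^{-2\theta/(2\theta+1)})$. Together with the classical rate, this gives all the upper bounds of Theorem \ref{light}.

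\medskip
\textit{Student or stable errors, $\theta<1/2$.} Let $A\ge A_0$ be a power of two with $A^\kappa\asymp n^{y_*}$, and let
\[
h^d\asymp n^{-2+\gamma+\max(\gamma,y_*)}.
\]
This time we add the pairs $(0,\psi_{MA})$ and $(J,\psi_A)$. By Lemma \ref{marg}(b), there is $c_3>0$ such that $\PP(|Z|>16A)\le c_3\delta A^{-\kappa}$ implies
\[
S_{0,\psi_{MA}}(\tau)\ge c\delta^2n^{-2y_*}\ge cC_0^2L^2n^{-1-y_*},
\]
where we used $y_*\le1-2\gamma$. Since $v_{0,\psi_{MA}}\le Cn^{-1-y_*}$, the first pair then succeeds.

Otherwise we use the second pair. The equality $F(y_*)=0$ gives $h^{sp}A^{-p}\asymp n^{-\gamma-y_*}$, and the choice of $h$ gives $v_{J,\psi_A}\le Cn^{-\gamma-y_*}$. By Lemma \ref{resol}(c),
\[
S_{J,\psi_A}(\tau)\ge(cC_0L-C)\,n^{-\gamma-y_*},
\]
so this pair succeeds. The theorem is proved.

\medskip
All the pairs used above satisfy $2^{Jd}=o(n^2)$ and $(MA)^\kappa=o(n)$. Hence $\mathcal M_n^*\subset\mathcal M_n$ for large $n$. Since $\#\mathcal M_n\le C(\ln n)^2$, the corollary follows. \qed

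\section{A general lower bound.}\label{general}

From now on the design is uniform, and $n$ denotes the total number of observations, which changes only the constants. Let $Q$ be the law of the data when $f=0$ and $\sigma=1$. Put
\[
u_z=\frac{q(\cdot-z)}q-1,\qquad\bar u_z=\frac{u_z+u_{-z}}2 .
\]
Norms and inner products of these functions are taken with respect to $q$. Assumption \ref{A} and Taylor's formula give $\|u_z\|_1\le\min(C|z|,2)$ and $\|\bar u_z\|_1\le C\min(z^2,1)$ for all $z$. They also give
\begin{equation}\label{small}
\|u_z\|_2\le C|z|,\qquad\|\bar u_z\|_2\le Cz^2\qquad(|z|\le z_0).
\end{equation}
We use the usual reduction. Suppose that a prior gives probability $1-\eta$ to the alternative, and that the resulting law of the data is within $\eta$ of $Q$ in total variation. If $2\eta<1-\alpha-\beta$, then no test of level $\alpha$ has power $1-\beta$ on the alternative.

\subsection{The prior.}

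Assume (\ref{bdlp}). Fourier inversion gives
\begin{equation}\label{stat}
\frac{(yq)'}q+\frac\omega2\frac{q''}q+\int\bar u_z\,\Pi(dz)=0 .
\end{equation}
The last two terms are in $\mathbb L^1(q)$, hence so is the first.

Let $B$ be the centred ball of volume one in $\R^d$, let $\varrho$ be its radius, and let $U$ be uniform on $B$. A \emph{profile} is a random function $\zeta$, independent of $U$ and supported in $B$, with the following properties. It has the same law as $-\zeta$, and $\zeta(U)\ne0$ almost surely. For every $k$, $\sup_x\E|\zeta(x)|^k<\infty$. For some $s'>s$,
\begin{equation}\label{profile}
\E\|\Delta_t^r\zeta\|_p^p\le C\min(|t|,1)^{s'p}.
\end{equation}
We fix a profile, and a measure $\Gamma$ on $(0,\infty)$ such that
\begin{equation}\label{image}
\Pi\text{ is the image of }\Gamma(dz)\otimes\PP\text{ under }z\zeta(U).
\end{equation}

Choose a cut-off $A\in[1,\infty]$ and widths $h_z>0$ with $\lambda_z:=nh_z^d\le1$. The building blocks of the prior are the bumps
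\[
\varphi(x)=z\,\zeta\big((x-y)/h_z\big),\qquad y\in\mathcal D=[-\varrho,1+\varrho]^d .
\]
Their effect on groups of at least two observations is described by $W_z=\sum_{k=2}^nW_{z,k}$, where
\[
W_{z,k}=h_z^{-d}\int_{\mathcal D}\E_\zeta\sum_{\#\mathcal S=k}\ \prod_{i\in\mathcal S}u_{\varphi(X_i)}(Y_i)\,dy,
\]
and $\mathcal S$ ranges over subsets of $\{1,\dots,n\}$. The effect of the cut-off is described by
\[
\xi_A=\int_{z>A}\E\,\bar u_{z\zeta(U)}\,\Gamma(dz).
\]
Finally, let $\Gamma_N$ be the restriction of $\Gamma$ to $\{1/N<z\le\min(A,N),\ h_z>1/N\}$, plus an atom of mass $\omega N^2/\E\zeta(U)^2$ at $1/N$.

\begin{proposition}\label{lb}
There is $c_0>0$, depending on $\Gamma$, $\zeta$ and the fixed parameters, with the following property. Let $A$, $(h_z)$ and $\delta\le1$ depend on $n$, with $n\delta\to\infty$ and with $A\to\infty$ or $A=\infty$. Suppose that, for each large $n$ and all large $N$,
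\begin{align}
\delta\int\E_Q|W_z|\,\Gamma_N(dz)+\delta\sqrt n\,\|\xi_A\|_2&\le c_0,\label{c1}\\
\delta\int\big(z^2h_z^{-2s}+z^ph_z^{-sp}\big)\,\Gamma_N(dz)&\le c_0.\label{c2}
\end{align}
Then $\rho_n^2\ge c\delta$ for large $n$.
\end{proposition}

\begin{proof}
Let $\mathsf M$ be the finite measure on bumps induced by $\Gamma_N(dz)\,h_z^{-d}dy\,\PP(d\zeta)$. Take a Poisson process of points $(t',\varphi)$ with intensity $dt'\otimes\mathsf M$, and set
\[
f_t=\sum_{0\le t'\le t}e^{-(t-t')}\varphi,\qquad Y_i(t)=f_t(X_i)+e^{-t}\epsilon_i .
\]
The prior is $f=f_\delta$, with $\sigma=e^{-\delta}$.

\medskip
\textit{Step 1: total variation.} As in the generator method of Barbour (1988), we reduce the bound to an infinitesimal computation. The data $(X_i,Y_i(t))_{i\le n}$ form a homogeneous Markov process in $t$. Let $P_t$ be their law, so that $P_0=Q$. Markov kernels contract the $\mathbb L^1$ distance, hence $\|P_\delta-Q\|_1\le l\,\|P_{\delta/l}-Q\|_1$ for every integer $l$.

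The probability of two or more points in $[0,t]$ is $O(t^2)$. Translations and dilations act continuously on $\mathbb L^1$, and $e^tq(e^t\cdot)=q+t(yq)'+o(t)$ in $\mathbb L^1$. Therefore $dP_t/dQ=1+tW+o(t)$ in $\mathbb L^1(Q)$, where
\[
W=\sum_i\frac{(yq)'}q(Y_i)+\int\Big[\prod_i\big(1+u_{\varphi(X_i)}(Y_i)\big)-1\Big]\mathsf M(d\varphi).
\]
Letting $l\to\infty$ gives $\|P_\delta-Q\|_1\le\delta\,\E_Q|W|$.

We expand the product. For $x\in[0,1]^d$, the set $\mathcal D$ contains every centre $y$ whose bump covers $x$. Hence
\[
W=\sum_i\xi^{(N)}(Y_i)+\int W_z\,\Gamma_N(dz),\qquad
\xi^{(N)}=\frac{(yq)'}q+\int\E\,\bar u_{z\zeta(U)}\,\Gamma_N(dz).
\]
By (\ref{stat}), (\ref{image}) and dominated convergence, $\xi^{(N)}\to-\xi_A$ in $\mathbb L^1(q)$ as $N\to\infty$. The atom at $1/N$ produces the term $\omega q''/(2q)$. The function $\xi_A$ is centred, so $\E_Q|\sum_i\xi_A(Y_i)|\le\sqrt n\|\xi_A\|_2$. Thus (\ref{c1}) gives $\|P_\delta-Q\|_1\le2c_0$ for $N$ large.

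\medskip
\textit{Step 2: smoothness.} Let $\sum a_j$ be a Poisson sum whose terms have a finite symmetric intensity $m$. Kunita's inequality (Applebaum, 2009, Theorem 4.4.23) states that
\[
\E\Big|\sum a_j\Big|^p\le C\int|a|^p\,m(da)+C\Big(\int a^2\,m(da)\Big)^{p/2}.
\]
Apply it to $\Delta^r_tf(x)$ and integrate in $x$. The supports of $\Delta_t^rf$ and $\Delta^r_t\zeta$ lie in deterministic sets of bounded measure, so (\ref{profile}) yields
\[
\E\|\Delta_t^rf\|_p^p\le C\delta\int z^p\min\Big(\frac{|t|}{h_z},1\Big)^{s'p}\Gamma_N(dz)
+C\Big(\delta\int z^2\min\Big(\frac{|t|}{h_z},1\Big)^{2s'}\Gamma_N(dz)\Big)^{p/2}.
\]
The same bound, with the minima replaced by $1$, holds for $\E\|f\|_p^p$. We integrate against $|t|^{-sp-d}dt$, using Minkowski's inequality for the second term. By (\ref{c2}),
\[
\E\Big[\|f\|_p^p+\int\|\Delta_t^rf\|_p^p\,|t|^{-sp-d}dt\Big]\le C\big(c_0+c_0^{p/2}\big).
\]
Up to constants, the bracket is the $p$-th power of the norm of $B^s_{p,p}$, a space which embeds in $B^s_{p,\infty}$. For $c_0\le1$, it follows that $f/\sigma\in\mathcal B^s_p(R)$ with probability at least $1-Cc_0$.

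\medskip
\textit{Step 3: separation.} Let $\Pi_N$ be the image of $\Gamma_N\otimes\PP$ under $z\zeta(U)$. Choose $t_0\in(0,1]$ such that $\omega+\int_{|a|\le1/t_0}a^2\,\Pi(da)>0$. For $n$ and then $N$ large, and for $x\in[0,1]^d$,
\[
2\E\min(f(x)^2,1)\ge1-\E\cos(t_0f(x))
=1-\exp\Big(-\int_0^\delta\!\!\int\big(1-\cos(t_0e^{-t}a)\big)\Pi_N(da)\,dt\Big)\ge c\delta .
\]
The variables $f(x)$ and $f(x')$ are independent when $|x-x'|>2\varrho n^{-1/d}$. Hence the variance of $\|f\|_*^2$ is at most $Cn^{-1}\E\|f\|_*^2$. Since $n\delta\to\infty$, we get $\|f/\sigma\|_*^2\ge\|f\|_*^2\ge c\delta$ with probability tending to one. It remains to take $c_0$ small.
\end{proof}

\subsection{Two bounds on the interaction terms.}

A bump covers a given design point with probability at most $h_z^d$. In each product, we bound two factors by $\|u_a\|_1\le\min(C|a|,2)$ and the others by $2$. This gives
\begin{equation}\label{L1}
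\E_Q|W_{z,k}|\le C\min(z^2,1)\,h_z^{-d}\,\frac{(2\lambda_z)^k}{k!}.
\end{equation}
Next, let $\varphi,\varphi'$ be bumps with the same $z$, with centres $y,y'$ and independent profiles. Products over different sets $\mathcal S$ are orthogonal under $Q$, so
\[
\E_QW_{z,k}^2=\binom nk h_z^{-2d}\iint_{\mathcal D^2}\E\Big(\int_{[0,1]^d}\langle u_{\varphi(x)},u_{\varphi'(x)}\rangle\,dx\Big)^kdy\,dy' .
\]
The integrand vanishes unless $|y-y'|\le2\varrho h_z$. Suppose that, for all $y,y'$,
\begin{equation}\label{Theta}
\E\Big(h_z^{-d}\int|\langle u_{\varphi(x)},u_{\varphi'(x)}\rangle|\,dx\Big)^k\le\Theta_k(z).
\end{equation}
Then
\begin{equation}\label{L2}
\E_Q|W_{z,k}|\le C\Big(\frac{h_z^{-d}\lambda_z^k\,\Theta_k(z)}{k!}\Big)^{1/2}.
\end{equation}

\subsection{A smooth bump.}\label{bump}

We only apply Proposition \ref{lb} when $s<d/4$, so that $r\le d$. The function
\[
b(x)=\big(1-(|x|/\varrho)^d\big)_+^r
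\]
then has bounded weak derivatives up to order $r$, and $b(U)$ has density $a^{1/r-1}/r$ on $(0,1)$. Let $\ell\ge0$ be nonincreasing and right-continuous, and define the positive measure
\begin{equation}\label{Gam}
\Gamma(dz)=-r\,z^{1/r}\,d\big(z^{-1/r}\ell(z)\big).
\end{equation}
The image of $\Gamma\otimes\PP$ under $zb(U)$ has, at $a>0$, the density
\[
\frac{a^{1/r-1}}r\int_{z>a}z^{-1/r}\,\Gamma(dz)=\frac{\ell(a)}a .
\]

\section{Proof of Theorem \ref{light}.}

The upper bounds follow from Theorem \ref{upper}. We begin the lower bounds with the classical argument of Ingster (1993).

\begin{lemma}\label{classical}
Under Assumption \ref{A}, $\rho_n^2\ge c\min(n^{-4s/(4s+d)},n^{-1/2})$, even if $\sigma$ is known.
\end{lemma}

\begin{proof}
Let $1/h=\lceil n^{2/(4s+d)}\rceil$ and $a^2=c_4\min(h^{2s},n^{-1/2})$. Fix a nonzero smooth function with compact support in $(0,1)^d$. In each cell of the grid of mesh $h$, place a rescaled copy of it, multiplied by $a$ and by an independent random sign. For $c_4$ small, the sum $f$ lies in $\mathcal B^s_p(R)$, and $\|f\|_*^2\ge ca^2$.

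The function $\bar u_z$ is even and $u_z-\bar u_z$ is odd, so they are orthogonal. Let $f'$ be an independent copy of $f$. By (\ref{small}), the integral $\int\langle u_{f(x)},u_{f'(x)}\rangle dx$ is the sum of a constant bounded by $Ca^4$ and of $h^{-d}$ independent symmetric variables bounded by $Ca^2h^d$. The second moment of the likelihood ratio is therefore
\[
\E\Big(1+\int\langle u_{f(x)},u_{f'(x)}\rangle\,dx\Big)^n\le\exp\big(Cna^4+Cn^2a^4h^d\big)\le\exp(Cc_4^2).
\]
It is close to one for $c_4$ small.
\end{proof}

This proves (ii), and (iii) for $s\ge d/4$. We turn to (i).

If $sp<1$, let $\zeta=\pm\1_B$ with a random sign, and let $\Gamma$ be twice the restriction of $\Pi$ to $(0,\infty)$. Then (\ref{profile}) holds with $s'=1/p$. Otherwise, let $\zeta=\pm b$, and define $\Gamma$ by (\ref{mono}) and (\ref{Gam}). Then (\ref{profile}) holds with $s'=r$. In both cases (\ref{image}) holds, $|\zeta|\le1$, and
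\begin{equation}\label{top}
\PP(\zeta(U)\ge1-t)\ge ct,\qquad 0<t<1 .
\end{equation}
Write $\bar\Gamma(z)=\Gamma([z,\infty))$, which is positive for $\Gamma$-almost every $z$. Put $w(z)=1$ for $z\le z_0$, and $w(z)=(1+z^2/\bar\Gamma(z))^{1/2}$ for $z>z_0$.

\begin{lemma}\label{shift}
We have $\sup_{|a|\le z}\|u_a\|_2\le C\min(z,1)\,w(z)$, and $\int(z^2+z^p)\,w(z)\,\Gamma(dz)<\infty$.
\end{lemma}

\begin{proof}
By (\ref{small}) and symmetry, it suffices to treat $z_0<a\le z$. Let $\Lambda$ be the L\'evy measure of $\epsilon$, and let $I=[a-z_0/2,\,a-z_0/4]$. By (\ref{image}) and (\ref{top}),
\[
\Lambda(I)\ge\frac{z_0}{4z}\,\Pi([z-z_0/4,\infty))\ge c\,\bar\Gamma(z)/z^2 .
\]
Let $\mathcal N$ be the number of jumps with size in $I$ in the L\'evy--It\^o decomposition of $\epsilon$. It is a Poisson variable with mean $\Lambda(I)$. Mecke's formula gives $\E[\mathcal N\phi(\epsilon)]=\int_I\E\phi(\epsilon+x)\,\Lambda(dx)$ for every bounded $\phi$. So the density
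\[
\tilde q=\frac1{\Lambda(I)}\int_Iq(\cdot-x)\,\Lambda(dx)
\]
satisfies $(\tilde q/q)(\epsilon)=\E[\mathcal N\mid\epsilon]/\Lambda(I)$. By Jensen's inequality,
\[
\int\tilde q^3/q^2\le\E\mathcal N^3/\Lambda(I)^3\le2\big(1+1/\Lambda(I)\big)^2 .
\]
Every point of $I$ is within $z_0$ of $a$. Convexity of $t\mapsto t^{-3}$ and Assumption \ref{A} then give $\int q(\cdot-a)^4/\tilde q^3\le C$. By the Cauchy--Schwarz inequality,
\[
1+\|u_a\|_2^2=\int\frac{q(\cdot-a)^2}q\le\Big(\int\frac{q(\cdot-a)^4}{\tilde q^3}\int\frac{\tilde q^3}{q^2}\Big)^{1/2}\le Cw(z)^2 .
\]

The moment assumption implies $\int_{|x|>1}|x|^{2p+3}\Lambda(dx)<\infty$ (Sato, 1999, Theorem 25.3). With (\ref{top}), this gives $\bar\Gamma(z)\le Cz^{-2p-3}$ for $z\ge z_0$. Moreover, $\int_{[t,\infty)}\bar\Gamma^{-1/2}d\Gamma\le2\bar\Gamma(t)^{1/2}$. Hence, for $t\ge z_0$, the integral of $z^{p+1}\bar\Gamma(z)^{-1/2}$ over $[t,2t)$ with respect to $\Gamma$ is at most $Ct^{-1/2}$. We sum over $t=2^jz_0$. Near zero, $z^2$ is $\Gamma$-integrable because $\Pi$ is a L\'evy measure.
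\end{proof}

We make the higher bumps narrower. Take $A=\infty$, and $h_z^d=h^d/w(z)^2$ with $nh^d\le1$. By Lemma \ref{shift}, (\ref{Theta}) holds with $\Theta_k(z)=(C\min(z^2,1)w(z)^2)^k$. Then (\ref{L2}) gives
\begin{equation}\label{Wlight}
\E_Q|W_z|\le Ch_z^{-d/2}\sum_{k\ge2}\frac{\big(Cnh^d\min(z^2,1)\big)^{k/2}}{\sqrt{k!}}\le Cnh^{d/2}\min(z^2,1)\,w(z).
\end{equation}
So the left side of (\ref{c1}) is at most $C\delta nh^{d/2}$. Since $\theta<1/2$, we also have
\[
h_z^{-2s}\le h_z^{-sp}=h^{-sp}w(z)^{2\theta}\le h^{-sp}w(z).
\]
So the left side of (\ref{c2}) is at most $C\delta h^{-sp}$. Choose $h=n^{-2/(2sp+d)}$, which satisfies $nh^d\le1$, and $\delta=ch^{sp}$ with $c$ small. Proposition \ref{lb} proves (i).

It remains to prove (iii) for $s<d/4$. Here $\Gamma=0$, and $\Gamma_N$ reduces to its atom at $1/N$. Take $\zeta=\pm b$, $A=\infty$ and $h_z=h=n^{-2/(4s+d)}$. By (\ref{small}), the bound (\ref{Wlight}) holds at $z=1/N$ with $w=1$. For $N$ large, the left sides of (\ref{c1}) and (\ref{c2}) are at most $C\delta nh^{d/2}$ and $C\delta h^{-2s}$. We may therefore take $\delta=ch^{2s}$. \qed

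\section{Proof of Theorem \ref{heavy}.}

The upper bound follows from Theorem \ref{upper}. For the lower bound, the bumps used so far are too rigid, because a few large responses on one bump reveal its shape. We multiply each bump by a random field whose values cannot be interpolated accurately.

\medskip
\textit{Step 1: the measure $\Gamma$.} For Student or stable errors,
\begin{equation}\label{rep}
\frac{t\hat q'(t)}{\hat q(t)}=-\int_0^\infty\frac{t^2z^2}{1+t^2z^2}\,\frac{\ell(z)}z\,dz,
\end{equation}
where $\ell$ is nonincreasing and $\ell(z)\le Cz^{-\kappa}$ for $z\ge1/2$. In the stable case this holds by scaling, with $\ell(z)=cz^{-\kappa}$.

In the Student case, put $a=\kappa/2$, and let $\mathrm J_a,\mathrm Y_a,\mathrm K_a$ be the usual Bessel functions. For $t>0$ we have $\hat q(t)\propto t^a\mathrm K_a(t)$, so the left side of (\ref{rep}) is $-t\mathrm K_{a-1}(t)/\mathrm K_a(t)$. The formula of Grosswald (1976), also used by Halgreen (1979), reads
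\[
\frac{\mathrm K_{a-1}(t)}{t\,\mathrm K_a(t)}=\frac4{\pi^2}\int_0^\infty\frac{dx}{x\,(t^2+x^2)\,(\mathrm J_a^2+\mathrm Y_a^2)(x)} .
\]
This is (\ref{rep}) with $\ell(z)=4\pi^{-2}/(\mathrm J_a^2+\mathrm Y_a^2)(1/z)$. The function $\mathrm J_a^2+\mathrm Y_a^2$ is decreasing (Watson, 1944, Sections 13.73--13.74), and it is of order $x^{-\kappa}$ at zero. So $\ell$ has the stated properties.

Let $\mathcal E$ be a standard exponential variable and $\mathcal G_0$ an independent standard Gaussian variable. The characteristic function of $\sqrt{2\mathcal E}\,\mathcal G_0$ is $1/(1+t^2)$. Hence (\ref{bdlp}) holds with $\omega=0$, and $\Pi$ is the image of $\ell(z)z^{-1}dz\otimes\PP$ under $z\sqrt{2\mathcal E}\,\mathcal G_0$. Define $\Gamma$ by (\ref{Gam}). Since $\PP(b(U)\ge1/2)>0$, Appendix \ref{bump} gives
\begin{equation}\label{Gtail}
\int_0^1z^2\,\Gamma(dz)<\infty,\qquad\Gamma([z,\infty))\le Cz^{-\kappa}\quad(z\ge1).
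\end{equation}

\medskip
\textit{Step 2: the profile.} Fix $s'\in(s,r)$. Then $s'$ is not an integer, and $s'<d$. Let $\mathcal G$ be a continuous centred stationary Gaussian field, independent of $\mathcal E$, with variance one and spectral density proportional to $(1+|\cdot|^2)^{-s'-d/2}$. Put
\[
\zeta=\sqrt{2\mathcal E}\;b\,\mathcal G .
\]
Then (\ref{image}) holds. For $|t|\le1$, the spectral representation gives $\E|\Delta^l_t\mathcal G(x)|^2\le C|t|^{2\min(l,s')}$, and we have $|\Delta_t^jb|\le C|t|^j$ for $j\le r$. Leibniz's rule for differences yields (\ref{profile}).

We need the local nondeterminism of $\mathcal G$, a property which goes back to Pitt (1978). Let $0<t\le1$ and $|x_j-x|\ge t$ for all $j$. Take a rescaled smooth bump $\phi$, supported in the open ball of centre $x$ and radius $t$, with $\phi(x)=1$. Its norm in the Sobolev space $H^{s'+d/2}$ is at most $Ct^{-s'}$. For any coefficients $c_j$, Fourier inversion and the Cauchy--Schwarz inequality give
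\[
1=\phi(x)-\sum_jc_j\phi(x_j)\le Ct^{-s'}\,\mathrm{Var}\Big(\mathcal G(x)-\sum_jc_j\mathcal G(x_j)\Big)^{1/2}.
\]
Let $\Sigma$ be the covariance matrix of $\mathcal G(x_1),\dots,\mathcal G(x_k)$, for distinct points of $B$. Its determinant is a product of conditional variances, so
\[
(\det\Sigma)^{-1/2}\le C_k\prod_{i=2}^k\max_{j<i}|x_i-x_j|^{-s'} .
\]
We integrate over $x_k,\dots,x_1$ in this order. Since $s'<d$,
\begin{equation}\label{det}
\int_{B^k}(\det\Sigma)^{-1/2}\,dx_1\cdots dx_k<\infty .
\end{equation}

\medskip
\textit{Step 3: moments of the overlaps.} Let $\chi(z)=z^2$ for $z\le1$, and $\chi(z)=z^\kappa$ for $z>1$. We show that (\ref{Theta}) holds with
\begin{equation}\label{Thetaheavy}
\Theta_k(z)=C_k\,\chi(z)^k .
\end{equation}
By (\ref{tails}), $1/q(y)\le C/q(y-a)+C(1+|a|)^{1+\kappa}$. Therefore
\begin{equation}\label{kern}
|\langle u_a,u_{a'}\rangle|\le C+C(1+|a|)^{1+\kappa}\,(q*q)(a-a').
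\end{equation}
With (\ref{small}), this implies $\|u_a\|_2\le C|a|(1+|a|)^\kappa$. For $z\le1$, (\ref{Thetaheavy}) then follows from H\"older's inequality and the moments of $\zeta$.

For $z>1$, we use that $q*q$ is a bounded probability density. By (\ref{kern}), for all $a\ge0$ and $a'\in\R$,
\begin{equation}\label{blur}
\int|\langle u_{at},u_{a'}\rangle|\,e^{-t^2/(2k)}\,dt\le C_k(1+a)^\kappa .
\end{equation}
This is clear for $a\le1$. For $a>1$, we have $(1+a|t|)^{1+\kappa}e^{-t^2/(2k)}\le C_ka^{1+\kappa}$ and $\int(q*q)(at-a')\,dt=1/a$.

The eigenvalues of $\Sigma$ are at most $k$. Hence the density of $(\mathcal G(x_i))_{i\le k}$ at $t\in\R^k$ is at most $(\det\Sigma)^{-1/2}e^{-|t|^2/(2k)}$. Applying (\ref{blur}) in each coordinate gives, for any numbers $a_i'$,
\[
\E\Big[\prod_{i\le k}|\langle u_{z\zeta(x_i)},u_{a_i'}\rangle|\ \Big|\ \mathcal E\Big]\le C_k(\det\Sigma)^{-1/2}\big(1+z\sqrt{2\mathcal E}\big)^{\kappa k}.
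\]
Take for $a_i'$ the corresponding values of the independent bump $\varphi'$, and integrate using (\ref{det}). This proves (\ref{Thetaheavy}).

The case $k=1$ of the last display also gives $\|\E\bar u_{z\zeta(U)}\|_2^2\le Cz^\kappa$ for $z>1$. By (\ref{Gtail}),
\begin{equation}\label{cut}
\|\xi_A\|_2\le C\int_{z>A}z^{\kappa/2}\,\Gamma(dz)\le CA^{-\kappa/2}.
\end{equation}

\medskip
\textit{Step 4: choice of the widths.} Let $A^\kappa=n^{1-2\gamma}$. For $0<z\le A$, define $y=y(z)\in[0,1-2\gamma]$ by $\max(z,1)^\kappa=n^y$. With $F$ as in (\ref{F}), put
\[
h_z^d=n^{-2+\gamma+\max(\gamma,y)-F(y)},\qquad\chi_n(z)=\chi(z)\,n^{-F(y)/2}.
\]
By (\ref{Fmin}), $\lambda_z\le\max(n^{2\gamma-1},n^{-\gamma})\le1$. Fix an integer $k_0\ge2$ with $k_0(1-2\gamma)\ge1$.

If $y\le\gamma$, then $\lambda_z\le n^{2\gamma-1}$ and $\lambda_z\chi(z)\le1$. We use (\ref{L2}) and (\ref{Thetaheavy}) for $k\le k_0$, and (\ref{L1}) for $k>k_0$. This gives
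\[
\E_Q|W_z|\le Cnh_z^{d/2}\chi(z)+Cn\lambda_z^{k_0}\min(z^2,1)\le Cn^\gamma\chi_n(z)+C\min(z^2,1).
\]
If $y>\gamma$, we use (\ref{L1}) for all $k$, and obtain
\[
\E_Q|W_z|\le Cn^2h_z^d=Cn^{\gamma+y-F(y)}\le Cn^\gamma\chi_n(z).
\]

For $1\le z\le A$, the definition of $F$ and the inequality $\theta<1/2$ give
\[
z^2h_z^{-2s}\le z^ph_z^{-sp}=n^{\gamma+y-(1-\theta)F(y)}\le n^\gamma\chi_n(z).
\]
For $z<1$ we have $h_z=h_1$, so both $z^2h_z^{-2s}$ and $z^ph_z^{-sp}$ are at most $z^2h_1^{-sp}\le n^\gamma\chi_n(z)$. Finally, (\ref{cut}) gives $\sqrt n\|\xi_A\|_2\le Cn^\gamma$. The left sides of (\ref{c1}) and (\ref{c2}) are therefore at most
\[
C\delta n^\gamma\Big(1+\int_{(0,A]}\chi_n\,d\Gamma\Big).
\]

By (\ref{Gtail}), the interval $(0,1]$ contributes a bounded amount to the last integral. Each dyadic interval $[2^l,2^{l+1})$ with $1\le2^l\le A$ contributes at most $Cn^{-F(y(2^l))/2}$. So the integral is always at most $C\ln n$.

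If $\mu\notin\{1,1+\theta\}$, both slopes of $F$ are nonzero, and $F(y)\ge c|y-y_*|$. The contributions then decrease geometrically on both sides of the height $n^{y_*/\kappa}$, and the integral is bounded. Proposition \ref{lb} thus applies with $\delta=cn^{-\gamma}$ in this case, and with $\delta=cn^{-\gamma}/\ln n$ in general. \qed

\end{document}
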